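# Synthetic Inputs Are Not Enough for Program Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Program synthesizers are trained on inputs that are drawn from a generator and then filtered, but they are used on inputs supplied by someone else. We ask whether success on the first kind of data can be efficiently converted into success on the second. We construct an oracle relative to which all small programs can be learned under every known generator, every filter with non-negligible acceptance rate, and arbitrary label noise. Relative to the same oracle, no efficient algorithm beats random guessing on noise-free tasks with an unknown, efficiently samplable input distribution. The obstruction is a power law in the user's input frequencies. When those frequencies are roughly equal, we give a conversion, however sparse the inputs are. It needs a synthesizer that tolerates both filtering and noise, and a second oracle shows that neither tolerance suffices alone.

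## 1 Introduction

Learned program synthesizers are usually trained on synthetic data: a program is sampled, run on random inputs, and then recovered from the resulting examples. Shin et al. (2019) showed how much depends on those inputs. With the target programs held fixed, a change of input distribution lowered the accuracy of a Karel synthesizer from 73.52% to 27.9%. Their remedy was to filter the generator by rejection sampling, so that chosen *salient variables* become nearly uniform. They left open how to choose the variables automatically.

Behind this lies a more basic question. Suppose the methodology succeeded completely, and we had one synthesizer that worked for every program, every generator we could write down, and every choice of salient variables. Could we then serve a user whose generator we have never seen? We would not have to give it the user's examples unchanged. We could hash them, combine them, mix in synthetic examples, and call the synthesizer many times.

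In learning-theoretic terms, this asks whether learning circuits under the uniform distribution and its bounded reweightings implies learning them under unknown samplable distributions. We answer the question for relativizing arguments, which include every conversion that uses the synthesizer and the language primitives as black boxes.

| Guarantee on synthetic data | Gives all flat user tasks? | Gives all user tasks? |
|---|---|---|
| Noisy labels, no filter | No (Theorem 2) | No |
| Clean labels, all filters | No (Theorem 2) | No |
| Noisy labels, all filters | Yes (Theorem 4) | No (Theorem 1) |

*Table 1: "No" means that the implication fails relative to an oracle. "Yes" holds with or without one.*

Our contributions are as follows:

- We separate learning on filtered synthetic inputs from learning on unknown samplable inputs. To our knowledge, this is the first such separation for general circuits in which the hard distribution is efficiently samplable.
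- We convert any synthesizer that tolerates noise and a slight filter into one for all flat samplable distributions, with polynomial overhead.
- We show that both tolerances are needed for this conversion.

## 2 Related Work

### 2.1 Learning from Generated Data

The filter of Shin et al. (2019) accepts each draw with probability at least $\varepsilon/(1+\varepsilon)$. With its counts frozen, it therefore has density at most $1+1/\varepsilon$ relative to the generator, whichever variable it homogenizes. Our model allows all filters of polynomially bounded density. Yehuda et al. (2020) identified a different limit of synthetic data: efficient generators of labeled instances of an NP-hard problem reach only an easier subproblem, under a standard assumption.

### 2.2 Changing the Input Distribution of a Learner

Binnendyk et al. (2022) transfer uniform-distribution learners to samplable distributions by inverting the sampler. We use their idea for generators that are known. For unknown distributions, Blanc et al. (2023, 2025) lift learners to distributions with a depth-$d$ decomposition into base distributions, in time $n^{O(d)}$. Their theorems cover restricted concept classes. Ours needs general circuits, but it requires no decomposition. Rajgopal and Santhanam (2021) show that uniform and distribution-free learnability coincide for PSPACE/poly and EXP/poly.

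The closest negative results are the oracle separations of Xiao (2010), Hirahara and Nanashima (2021), and Blanc et al. (2026). In each of them learning is *easy* on all samplable distributions, so the hard distribution cannot be sampled. They leave open the gap between synthetic and samplable inputs.

Several of our tools are borrowed. Hashing a samplable distribution towards uniformity goes back to Impagliazzo and Levin (1990). Conditioning until a distribution becomes spread is adapted from Göös et al. (2017) and Coretti et al. (2018). Taking majorities to suppress label noise is standard; see, for example, Daniely (2016).

## 3 Data Generation Model

A *program* is a Boolean circuit, with oracle gates if an oracle is present. Its size is the length of its binary description, and it may ignore some input bits. A program of size $s$ makes only queries of length at most $s$. A *generator* is a program run on uniformly random bits.

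A *task* with parameter $s$ is a distribution $D$ on $\{0,1\}^d\times\{\pm1\}$ with $d\le s$. We write $D(x)$ for its input marginal and $\mathrm{opt}_s(D)$ for the least error of a program of size at most $s$. The task is *clean* if $\mathrm{opt}_s(D)=0$. We distinguish four kinds of task.

- *Synthetic*: $D(x)=q(x)$, where $q$ is a generator of size at most $s$ that is given to the learner.
- *Filtered*: $D(x)\le s\,q(x)$ for such a $q$. This covers every rejection rule with acceptance rate at least $1/s$, even an inefficient one that depends on the target program.
- *User*: $D$ has a generator of size at most $s$, which is not given to the learner.
- *Flat user*: in addition, $D(x)\le s/S$ for all $x$, where $S$ is the number of inputs of positive probability.

A *synthesizer* for a family of tasks receives $1^s$ and independent examples, and runs in polynomial time. With probability at least $2/3$, it outputs a possibly randomized circuit with error at most $\mathrm{opt}_s(D)+1/s$. Accuracy can be improved by increasing $s$, and confidence by repetition and validation.

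We use one standard fact. A learner breaks pseudorandom functions (Valiant, 1984; Goldreich et al., 1986), and hence all auxiliary-input one-way functions (Håstad et al., 1999; Applebaum et al., 2008). Inverters then give distributional inverters (Impagliazzo and Luby, 1989). All these reductions relativize.

**Lemma (Inversion; known).** *Suppose clean tasks with uniform inputs have a synthesizer. Then there is a randomized polynomial-time algorithm $\mathrm{Inv}$ such that, for every generator $G$, every $t$, and a uniform seed $\zeta$, the pair $(G(\zeta),\mathrm{Inv}(G,1^t,G(\zeta)))$ is within total variation distance $1/t$ of $(G(\zeta),\zeta)$.*

**Lemma (Generator Removal).** *For each row of Table 1, a synthesizer for uniform $q$ gives a synthesizer for every $q$.*

*Proof.* Ideally, we would replace each input $x$ by a uniform seed in $q^{-1}(x)$. These seeds have density $D(x)/q(x)$ relative to the uniform distribution. If $f$ is a program for the original task, then $f\circ q$ has the same error on the new one. So the uniform synthesizer applies, using a number of examples that does not depend on $t$.

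Using $\mathrm{Inv}$ instead changes each example by at most $s/t$ in total variation. Take $t$ to be a large enough polynomial, learn a circuit $c$ on the seeds, and output $c(\mathrm{Inv}(q,1^t,\cdot))$. ∎

## 4 Failure on User Distributions

Say that a family of tasks is *hard* if every polynomial-time algorithm has expected error at least $1/2-o(1)$ on some sequence of tasks in the family with $s\to\infty$.

**Theorem 1.** *There is an oracle relative to which all filtered tasks have a synthesizer, but clean user tasks are hard.*

**Theorem 2.** *There is an oracle relative to which all synthetic tasks have a synthesizer and all clean filtered tasks have a synthesizer, but clean flat user tasks are hard.*

Target programs and generators may call the whole oracle, including the synthesizer itself.

The oracle must reveal a good program whenever it receives an honest filtered sample that needs one. It must also reveal nothing useful on any sample forged from a user's examples. The forged examples may be arbitrarily encoded and correlated. We will show that a forged sample either has labels that can be predicted without the user's secret, or puts too much mass on some small set of inputs.

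### 4.1 The Hidden Distribution

Let $n$ be a large multiple of 30, and put
$$N=2^n,\qquad T=N^{1/30},\qquad M=T^{10},\qquad \Omega=\{0,1\}^{n-1}\times\{\pm1\}.$$
Give the elements $\omega\in\Omega$ independent weights $w_\omega\in[0,M]$ of mean one, drawn from one of two laws.

- *Heavy-tailed*: $w_\omega=\xi/\mathbb E\xi$, where $\xi\in\{1,\dots,M\}$ has $P[\xi\ge t]=t^{-3/2}$ for $t=1,\dots,M$. Note that $1\le\mathbb E\xi<3$.
- *Flat*: $w_\omega$ is uniform on $\{0,2\}$.

Let $D_w$ be the distribution proportional to $w$, or the uniform distribution if $w=0$.

In the *planted model*, $X$ is a uniform $T$-subset of $\Omega$. Given $X$, the law of $w$ has density $\prod_{\omega\in X}w_\omega$ relative to its prior.

**Lemma (Planting).** *Draw $w$ and then $T$ examples from $D_w$. The result is within total variation distance $O(T^{-9})$ of the planted model with $X$ listed in random order.*

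*Proof.* Let $\Sigma=\sum_\omega w_\omega$. On the support of the planted model, the ratio of the first law to the second is
$$\frac{N(N-1)\cdots(N-T+1)}{\Sigma^T}\ \ge\ 1-\frac{T^2}{N}-T\left|\frac{\Sigma}{N}-1\right|.$$
In the planted model, $\mathbb E|\Sigma/N-1|\le TM/N+\sqrt{M/N}=O(T^{-10})$. ∎

### 4.2 Screening Forged Samples

Fix $k$ with $n\le k\le T$, and let $\mu$ be uniform on $\{0,1\}^k$. A *sample* $Z$ is a list of $m=k^{23}$ examples in $\{0,1\}^k\times\{\pm1\}$. We write $\mathrm{err}_Z$ for empirical error, and $Z(B)$ for the fraction of examples with input in $B$. There are three settings.

| Setting | Weights | $L$ | $\lambda$ | Used for |
|---|---|---|---|---|
| I | heavy-tailed | $k$ | $1$ | all filtered tasks |
| II | flat | $1$ | $1$ | all synthetic tasks |
| III | flat | $k$ | $k^2$ | clean filtered tasks |

For each $w$, let $\mathcal F_w$ be a nonempty set of at most $2^{3k}$ functions $\{0,1\}^k\to\{\pm1\}$. A *check* is an object of one of two types.

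- A *predictor* is a function $g:\{0,1\}^k\to\{\pm1\}$ that does not depend on $w$. It *catches* $(Z,w)$ if $\mathrm{err}_Z(g)\le\lambda\min_{F\in\mathcal F_w}\mathrm{err}_Z(F)+1/k$.
- A *test* is a map $w\mapsto B_w\subseteq\{0,1\}^k$. It *catches* $(Z,w)$ if $Z(B_w)>L\mu(B_w)+k^{-4}$.

A pair *escapes* a list of checks if no check in the list catches it.

**Theorem 3 (Screening).** *In each setting, for all large $n$ and every family $(\mathcal F_w)$, there is a list of at most $2^{k^{14}}$ checks with the following property. For every randomized map $X\mapsto Z$, the pair $(Z,w)$ escapes with probability at most $3T^{-3}$ in the planted model.*

This theorem involves no oracle and places no computational restriction on the map. It is proved in Appendix A. We may assume that the list contains a constant predictor.

### 4.3 The Oracle

Use Setting I for Theorem 1, and both Settings II and III for Theorem 2. Enumerate the clocked polynomial-time oracle algorithms so that each appears infinitely often.

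Stage $i$ chooses a level $n$ that exceeds the previous stage's $T$ and is large enough for the $i$th algorithm. It also chooses a *secret* $(w,\kappa)$ with $\kappa\in\{0,1\}^n$. The integers $k\in[n,T]$ are *guarded* by this stage.

The oracle answers the following queries, with string answers encoded bit by bit. The last three also name a setting.

- $\mathrm{Draw}(\kappa',\zeta)$ returns a draw from $D_w$ if $\kappa'$ is the key of a stage, and $\bot$ otherwise. It uses a $3n$-bit seed $\zeta$, so each probability is rounded by at most $2^{-3n}$.
- $\mathrm{Label}(\kappa',x)$ returns a label $y$ maximizing $w_{(x,y)}$ if $\kappa'$ is the key of a stage, and $\bot$ otherwise.
- $\mathrm{Select}(1^k,Z)$ returns the index of the predictor in the list for $k$ that has least error on $Z$.
- $\mathrm{Predict}(1^k,j,u)$ evaluates the $j$th predictor of that list at $u$.
- $\mathrm{Fit}(1^k,Z)$ returns a program of size at most $k$ with least error on $Z$, provided that $k$ is unguarded or $(Z,w)$ escapes the list. Otherwise it returns $\bot$.

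For unguarded $k$, the list consists of one constant predictor. For guarded $k$, it comes from Theorem 3. Here $\mathcal F_w$ contains every function that a program of size at most $k$ would compute if the current secret were $(w,\kappa)$, for any $\kappa$. Earlier secrets are held fixed. Thus $|\mathcal F_w|\le2^{k+1+n}\le 2^{3k}$.

This is a valid induction on $k$. A program of size at most $k$ cannot make a query with parameter $k$ or larger, and cannot reach a later stage. The lists for a stage are defined from all its possible secrets at once, so they do not depend on the secret actually chosen.

### 4.4 Proof of Theorems 1 and 2

**The synthesizers.** By Generator Removal, assume that $q$ is uniform. Put $k=4s$, pad each input to length $k$ with uniform bits, and draw a sample $Z$. Call Select and Fit, and output whichever returned hypothesis has the smaller error on $Z$.

We apply Hoeffding's inequality to the listed checks and to the programs of size at most $k$. Except with probability $2^{O(k^{14})}e^{-2k^{15}}$, all their empirical errors and frequencies are within $k^{-4}$ of the true values. The input density is at most $L$, so in this event no test catches $(Z,w)$.

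Hence either Fit answers or some predictor catches $(Z,w)$. The set $\mathcal F_w$ includes all actual programs of size at most $k$. In Setting III the task is clean, so the minimum error over $\mathcal F_w$ is zero. In all three settings, the output therefore has error at most $\mathrm{opt}_s+1/k+2k^{-4}\le\mathrm{opt}_s+1/s$. This holds for every choice of secrets.

**The hard task.** Draw $(x_1,y_1),\dots,(x_{n+1},y_{n+1})$ using Draw, and draw a uniform sign $b$. The input is $(x_j,by_j)_{j\le n+1}$. Its label is the majority of the values $\mathrm{Label}(\kappa,x_j)\cdot by_j$.

Both the generator and the labeling program have size $\mathrm{poly}(n)$, so this is a clean user task. For flat weights it is also flat. Indeed, if $D_w$ has $K$ support points, there are at most $2K^{n+1}$ inputs, each of probability at most $(1+o(1))K^{-n-1}$.

Now choose $w$ from its prior and $\kappa$ uniformly. Under $D_w$, the correlation of $y$ with $\mathrm{Label}(\kappa,x)$ is
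$$\frac{\sum_x|w_{(x,1)}-w_{(x,-1)}|}{\sum_\omega w_\omega}.$$
Two independent weights differ by more than $0.15$ in expectation, under either law. By Chebyshev's inequality, the correlation exceeds $1/20$ except with probability $2^{-\Omega(n)}$. When it does, the label equals $b$ except with probability $2^{-\Omega(n)}$.

**No algorithm learns it.** Run the $i$th algorithm and evaluate its output on a fresh input. For large $n$, the whole experiment uses at most $T$ draws and $T$ steps. At a cost of $2^{-\Omega(n)}$ in total variation, replace every label by its sign $b$, ignore rounding, and pass to the planted model.

Among queries of length at most $T$, the only ones that depend on the current secret are Draw and Label with an $n$-bit key, and Fit with $k\in[n,T]$. Consider a simulated run that answers all of these with $\bot$.

Each simulated query is a randomized function of $X$. The chance that one of them contains $\kappa$ as its key is at most $T2^{-n}$. Apply Theorem 3 to each query position, each $k$, and each setting. The chance that some simulated Fit query should have received an answer is at most $2T^2\cdot3T^{-3}=6/T$. Outside these two events, the real and simulated runs coincide.

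In the simulated run, the draws are uniform distinct elements of $\Omega$. Their $x$-parts are distinct except with probability $O(T^2/N)$. Given distinct $x$-parts, the $y_j$ are independent uniform signs, and they hide the test sign $b$ perfectly.

The expected error, averaged over secrets, is therefore at least $1/2-2^{-\Omega(n)}$. Fix a secret attaining this bound. Later stages do not change any query of length at most $T$. ∎

## 5 Transfer to Flat User Distributions

**Theorem 4.** *Fix $\gamma\in(0,1]$. Suppose there is a synthesizer for all tasks whose input density relative to the uniform distribution is at most $1+\gamma$. Then there is a synthesizer for all flat user tasks, including noisy ones. This holds relative to every oracle.*

In particular, all flat user tasks are easy in the world of Theorem 1.

*Proof.* We may assume that $s$ is large. Append $\lceil3\log_2s\rceil$ uniform bits to the input. This preserves flatness and makes the support size $S$ at least $s^3$.

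Choose $j$ with $s^3\le S/2^j<2s^3$. The algorithm tries every $j$ and validates the results on fresh examples. For the right $j$, we have $2^jD(x)\le s^{-2}$ for all $x$.

*Hashing.* For each example $(x,y)$, draw a fresh $(2s+1)$-wise independent hash function $h$ into $\{0,1\}^j$. Also draw a fresh pairwise independent sign function $\sigma$. Both are specified by uniform strings. Form the example
$$u=(h,\sigma,h(x)),\qquad y'=\sigma(x)y.$$
The density of $u=(h,\sigma,z)$ relative to uniform is $\rho(h,z)=2^jD(h^{-1}(z))$.

Given $x$ and $h(x)$, the quantity $s^2\rho$ is at most $1$ plus a sum of $2s$-wise independent variables in $[0,1]$. This sum has mean $\nu\le s^2$. For even $t\ge4$, a sum of $t$-wise independent variables in $[0,1]$ deviates from its mean $\nu$ by at least $a$ with probability at most $8((t\nu+t^2)/a^2)^{t/2}$ (Bellare and Rompel, 1994).

Taking $t=2s$ and $a=\gamma s^2/4$ gives $\rho\le1+\gamma/2$ except with probability $2^{-s}$. The new task is thus within $2^{-s}$ of one with input density at most $1+\gamma$. Polynomially many examples cannot detect the difference.

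*Regression.* Let $R(u)=\mathbb E[y'\mid u]$ and let $\eta$ be inverse polynomial in $s$. We find $\widehat R$ with $\mathbb E|\widehat R-R|=O(\eta)$.

Append to $u$ a threshold $\theta$, uniform on a grid of $2^s$ points in $[-1,1]$. With probability $1/2$, replace the label by an independent sign of mean $-\theta$. The label now has conditional mean $(R(u)-\theta)/2$.

By the Inversion Lemma, some polynomial-size program estimates $R$ with mean absolute error at most $\eta^2$. It inverts the generator of $u$ repeatedly and averages the resulting labels, using suitably fixed coins. We need only the existence of this program, so it does not matter that the generator is unknown. Comparing its estimate with $\theta$ gives error within $\eta^2$ of the Bayes error. The synthesizer therefore returns a circuit $c(u,\theta)$ whose error exceeds the Bayes error by $O(\eta^2)$.

Let $\alpha(u)$ be the probability, over $\theta$ and the coins of $c$, that $c(u,\theta)\ne\mathrm{sign}(R(u)-\theta)$. Each such disagreement costs $|R(u)-\theta|/2$. So the excess error at $u$ is at least $\alpha(u)^2/4-O(2^{-s})$, and $\mathbb E\alpha=O(\eta)$. Put $\widehat R(u)=\mathbb E[c(u,\theta)\mid u]$. Then $|\widehat R-R|\le2\alpha+O(2^{-s})$, as required.

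*Decoding.* Write $\bar y(x)=\mathbb E_D[y\mid x]$. Then
$$R(h,\sigma,z)=\frac{2^j}{\rho(h,z)}\sum_{x':\,h(x')=z}\sigma(x')D(x')\bar y(x').$$
For a fixed $x$ in the support, pairwise independence of $\sigma$ gives
$$\mathbb E_{h,\sigma}\big[\sigma(x)R(h,\sigma,h(x))\big]=2^jD(x)\,\bar y(x)\,\mathbb E_h\frac1{\rho(h,h(x))}.$$
The last factor is at least $1/2$, by Jensen's inequality.

Let $\epsilon=1/(10s)$. If $D(x)\ge\epsilon/S$ and $|\bar y(x)|\ge\epsilon$, the displayed mean has the sign of $\bar y(x)$ and magnitude at least $\tau=\epsilon^2/(4s^3)$.

Take $\eta$ to be a small multiple of $\epsilon\tau$. By Markov's inequality, replacing $R$ by $\widehat R$ changes this mean by at most $\tau/2$, except on inputs of total probability $\epsilon$. Our hypothesis estimates the mean by sampling $(h,\sigma,\theta)$ and outputs its sign, with sampling failure probability at most $\epsilon$.

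Inputs with $D(x)<\epsilon/S$, and inputs with $|\bar y(x)|<\epsilon$, each add at most $\epsilon$ to the excess error. The total error is at most the Bayes error plus $4\epsilon$, which leaves enough room for validation. ∎

## 6 Conclusion

Mastering every filter of a synthetic generator does not imply, by any relativizing argument, that a synthesizer can serve an unknown user. Choosing salient variables automatically cannot close this gap, since Theorem 1 already grants every choice. For users with roughly equal input frequencies the gap does close, provided the synthesizer also tolerates noisy labels.

These results are asymptotic and concern general circuits. They make no prediction about a particular network or a small language such as Karel. The synthesizer of Theorem 1 also relies on a pointwise density bound, and need not tolerate a fixed fraction of arbitrary inputs.

Removing the oracle from Theorem 1 would prove $\mathrm P\ne\mathrm{NP}$. One-way functions cannot replace the oracle, since the promised synthesizer would invert them. Whether a non-relativizing conversion exists remains open.

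## Appendix A: The Screening Theorem

We prove Theorem 3 first, using lemmas that are stated and proved afterwards. All implicit constants, and the constant $C$, are absolute.

For a nonnegative vector $P$ indexed by $\{0,1\}^k\times\{\pm1\}$, write $P(u)=P(u,1)+P(u,-1)$ and $|P|=\sum_uP(u)$. Define
$$\mathrm{err}_P(g)=\sum_uP(u,-g(u)),\qquad \beta(P)=\sum_u\min_yP(u,y),\qquad \mathrm{exc}_L(P)=\sum_u\big(P(u)-L2^{-k}\big)_+.$$
These three quantities, and $|P|$, are 1-Lipschitz in $\ell_1$. We write $\mathbb E_0$ for expectation over independent weights drawn from the prior.

### A.1 Proof of Theorem 3

**A list for one map.** Fix a randomized map $X\mapsto Z$. Start with an empty list. As long as some check catches a so-far uncaught pair $(Z,w)$ with probability at least $2^{-k^{13}}$, add that check. This stops after at most $2^{k^{13}}$ additions.

Let $\mathcal E$ be the event that $(Z,w)$ escapes the resulting list. Then
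$$P[\mathcal E\text{ and }c\text{ catches }(Z,w)]<2^{-k^{13}}\quad\text{for every check }c.\tag{1}$$
We claim that $P[\mathcal E]\le T^{-3}$. Suppose otherwise, and write $P^*$ and $\mathbb E^*$ for probability and expectation given $\mathcal E$.

Let $r=k^{10}$, and let $Y_1,\dots,Y_r$ be independent uniform draws from $Z$. The Spread Transcript Lemma provides nested transcripts $V_0,\dots,V_r$. Each $V_j$ is a function of $(X,Y_1,\dots,Y_j)$ that reveals $Y_1,\dots,Y_j$.

Enumerate each $\mathcal F_w$. On $\mathcal E$, let $A$ be the index of the first function $F_A\in\mathcal F_w$ with least error on $Z$. Off $\mathcal E$, let $A=\bot$.

Conditioning on $A=a$ changes the law of $(w,V_r)$ by relative entropy at most $\ln(1/P[A=a])$. The average of this bound given $\mathcal E$ is at most $\ln(2^{3k}T^3)\le3k$. By the chain rule and Pinsker's inequality, some $j<r$ satisfies
$$\mathbb E^*\|p''-p'\|_1=O(k^{-4}),\tag{2}$$
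where $V=V_j$, $Y=Y_{j+1}$, and
$$p=\mathrm{law}(Y\mid V),\qquad p'=\mathrm{law}(Y\mid V,w),\qquad p''=\mathrm{law}(Y\mid V,w,A).$$
Given $(Z,V,w,A)$, the example $Y$ is still a uniform draw from $Z$. So, for any $[0,1]$-valued function of an example that is determined by $(V,w,A)$, its means under $Z$ and under $p'$ have $\mathbb E^*$-expectations within $O(k^{-4})$.

Each value $v$ of $V$ defines two checks:

- the predictor $g^v$, a Bayes classifier for $p$;
- the test $B^v_w=\{u:p'(u)>L2^{-k}\}$, taken to be empty if $(v,w)$ has probability zero.

By the Spread Transcript Lemma, $V$ lies in a set of size $2^{O(k^{12})}$ except with probability $2^{-k^{11}/3}$. Combining this with (1) gives
$$P^*[g^V\text{ or }B^V\text{ catches }(Z,w)]\le T^3\big(2^{O(k^{12})-k^{13}}+2^{-k^{11}/3}\big)\le k^{-4}.\tag{3}$$
Since $\mathrm{exc}_L(p')=p'(B^V_w)-L\mu(B^V_w)$, equations (2) and (3) imply
$$\mathbb E^*\mathrm{exc}_L(p')=O(k^{-4}).\tag{4}$$

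For each $v$, the Concentration Lemma gives a polynomial vector $W$ with $\mathbb E_0W=p$. It also gives $\Delta\ge0$ such that $\mathrm{err}_{p'}(g^v)$, $\beta(p')$ and $\mathrm{exc}_L(p')$ are within $\Delta$ of the corresponding $\mathbb E_0$-averages for $W$. Moreover, $\mathbb E^*\Delta\le T^3\,\mathbb E\Delta=O(T^{-6})$.

We have $\mathbb E_0\mathrm{err}_W(g^v)=\beta(p)$ and $\beta(p')\le\mathrm{err}_{p'}(F_A)$. The Rigidity Lemma therefore yields
$$\mathrm{err}_{p'}(g^V)\le\lambda\,\mathrm{err}_{p'}(F_A)+(1+\lambda)\Delta+C\sqrt{k\big(\mathrm{exc}_L(p')+\Delta+T^{-4}\big)}+\frac1{4k}.$$
Take $\mathbb E^*$, and use (2), (4), Jensen's inequality, $\lambda\le k^2$ and $k\le T$. This gives
$$\mathbb E^*\big[\mathrm{err}_Z(g^V)-\lambda\,\mathrm{err}_Z(F_A)\big]\le\frac1{4k}+O(k^{-3/2}).$$
The expression in brackets is always at least $-k^2$. By (3), it exceeds $1/k$ with $P^*$-probability at least $1-k^{-4}$. Its expectation is thus at least $1/k-O(k^{-2})$, a contradiction for large $n$. This proves the claim.

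**One list for all maps.** There are finitely many deterministic maps, and finitely many lists of at most $2^{k^{13}}$ checks. By the claim and the minimax theorem, there is a random list that every map escapes with probability at most $T^{-3}$.

Let $e(Z,w)$ be the probability that $(Z,w)$ escapes this random list. For every map, Markov's inequality gives $P[e(Z,w)>1/2]\le2T^{-3}$.

Take the union of $(k+1)m+k$ independent copies of the list. There are $2^{(k+1)m}$ samples. So, for each $w$, the probability that some $Z$ with $e(Z,w)\le1/2$ escapes the union is at most $2^{-k}$. Fix a union for which such a $Z$ exists with probability at most $2^{-k}$ over the planted marginal of $w$.

This union has at most $2^{k^{14}}$ checks. Every map escapes it with probability at most $2T^{-3}+2^{-k}\le3T^{-3}$. ∎

### A.2 Dependence on the Weights Forces Excess Mass

**Lemma (Rigidity).** *Let the entries of $W$ be multilinear polynomials in the weights, with nonnegative coefficients and degree at most $T$. Suppose $\mathbb E_0|W|=1$. In each of the three settings,*
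$$\beta(\mathbb E_0W)\le\lambda\,\mathbb E_0\beta(W)+C\sqrt{k\big(\mathbb E_0\mathrm{exc}_L(W)+T^{-4}\big)}+\frac1{4k}.$$

*Proof.* All expectations here are $\mathbb E_0$. Note that $\mathbb E\,\mathrm{exc}_L(W)\le1$.

*Setting I.* Apply the Heavy Tail Lemma to each entry with $a=k2^{-k}$. The resulting quantities $e$ sum to at most $\mathbb E\,\mathrm{exc}_k(W)+T^{-4}\le2$, and the values of $a$ sum to $2k$. Cauchy–Schwarz gives
$$\mathbb E\|W-\mathbb EW\|_1\le C\sqrt{k\big(\mathbb E\,\mathrm{exc}_k(W)+T^{-4}\big)}.$$
The claim follows because $\beta$ is 1-Lipschitz.

*Setting II.* Harris's inequality states that nondecreasing functions of independent variables have nonnegative covariance. Apply it to $\mathrm{sign}(W(u,y)-\mathbb EW(u,y))$ and $W(u,-y)$. This gives
$$\mathbb E|W(u,y)-\mathbb EW(u,y)|\le\mathbb E|W(u)-\mathbb EW(u)|\le2\,\mathbb E|W(u)-2^{-k}|.$$
Since $\mathbb E|W|=1$, we have $\sum_u\mathbb E|W(u)-2^{-k}|=2\,\mathbb E\,\mathrm{exc}_1(W)$. Hence $\mathbb E\|W-\mathbb EW\|_1\le8\,\mathbb E\,\mathrm{exc}_1(W)$, which suffices.

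*Setting III.* Let $a=k2^{-k}$ and $\widetilde W(u,y)=\min(W(u,y),a)$. Harris's inequality gives
$$\Big(\min_y\mathbb E\widetilde W(u,y)\Big)^2\le\mathbb E\big[\widetilde W(u,1)\widetilde W(u,-1)\big]\le a\,\mathbb E\min_yW(u,y).$$
Truncation lowers each mean by at most $\mathbb E(W(u)-a)_+$. Summing over $u$ and using Cauchy–Schwarz,
$$\beta(\mathbb EW)\le\sqrt{k\,\mathbb E\beta(W)}+\mathbb E\,\mathrm{exc}_k(W).$$
Finally, $\sqrt{kx}\le k^2x+1/(4k)$ for all $x\ge0$. ∎

**Lemma (Heavy Tail).** *Let $Q$ be a multilinear polynomial in independent heavy-tailed weights, with nonnegative coefficients and degree at most $T$. For $a>0$, put $e=\mathbb E(Q-a)_++TM^{-1/2}\,\mathbb EQ$. Then*
$$\mathbb E|Q-\mathbb EQ|\le12\sqrt{ae}+8e.$$

*Proof.* We first consider a single weight $w_1$ and a number $t\ge1$. Since $P[w_1>z]\le z^{-3/2}$, we have $\mathbb E[w_1^2;\,w_1<t]\le4\sqrt t$. If $4t\le M$, then $P[w_1\ge t]\ge(4t)^{-3/2}$. So, whether or not $4t\le M$,
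$$t^{-1/2}\le8\,\mathbb E[w_1;\,w_1\ge t]+2M^{-1/2}.$$
Taking $t=2/c$ shows that, for $0<c\le2$,
$$\mathbb E[(cw_1)^2;\,cw_1<2]\le64\,\mathbb E[cw_1;\,cw_1\ge2]+16cM^{-1/2}.\tag{5}$$

Rescale so that $a=1$, and let $e_0=\mathbb E(Q-1)_+$. If $\mathbb EQ\ge2$, then $\mathbb E|Q-\mathbb EQ|\le2\,\mathbb EQ\le4e_0$ and we are done.

Otherwise, reveal the weights one at a time, and let $Q_j=\mathbb E[Q\mid w_1,\dots,w_j]$. By multilinearity,
$$Q_{j-1}=b_j+c_j,\qquad Q_j=b_j+c_jw_j,$$
where $b_j,c_j\ge0$ depend only on earlier weights. The degree bound gives $\sum_j\mathbb Ec_j\le T\,\mathbb EQ$.

Let $H$ be the event that some $Q_j\ge2$. Let $\tau$ be the first such index, or the last index if $H$ fails. Then
$$\mathbb E[Q;H]=\mathbb E[Q_\tau;H]\le2\,\mathbb E[Q_\tau-1;H]\le2e_0.$$
Since $Q=Q_\tau$ off $H$, it follows that $\mathbb E|Q-Q_\tau|\le4e_0$.

For $j\le\tau$ we have $c_j<2$. Call the term $c_jw_j$ *large* if it is at least 2, and *small* otherwise. A large term forces $H$ and $\tau=j$, and it is at most $Q_\tau$. So the large terms up to time $\tau$ have expected sum at most $2e_0$. By (5), the small terms have expected sum of squares at most $128e$.

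Center the large and small parts separately, conditionally on the past. This writes $Q_\tau-\mathbb EQ$ as a sum of two martingales. The first has $L^1$ norm at most $4e_0$, and the second has $L^2$ norm at most $\sqrt{128e}$. Adding the three bounds proves the lemma. ∎

### A.3 Keeping the Weights Nearly Independent

The Rigidity Lemma needs independent weights, and conditioning on $Y_1,\dots,Y_j$ destroys independence. We restore it approximately by revealing a small part of $X$.

Call a transcript value $v$ *spread with core $I$* if it implies $I\subseteq X$ and
$$P[J\subseteq X\mid v]\le(16T/N)^{|J|}\quad\text{for all }J\subseteq\Omega\setminus I.$$

**Lemma (Spread Transcript).** *There are nested transcripts $V_0,\dots,V_r$ such that $V_j$ is a function of $(X,Y_1,\dots,Y_j)$, reveals $Y_1,\dots,Y_j$, and is always spread. Except with probability $2^{-k^{11}/3}$, each $V_j$ lies in a fixed set of size $2^{O(k^{12})}$.*

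*Proof.* The empty transcript $V_0$ is spread with empty core. In phase $j$, reveal $Y_j$. Then, while the transcript is not spread, take the first violating set $J$ in a fixed order and reveal whether $J\subseteq X$. If the answer is yes, add $J$ to the core. No set is asked about twice, so the phase ends.

Let $I$ be the final core. Divide the questions into *runs*, each consisting of consecutive "no" answers and ending with a "yes" or with the end of a phase. There are at most $r+|I|$ runs.

For each run, let $\rho$ be the product of the conditional probabilities of its "no" answers. Given the transcript at the start of the run, $P[\rho\le t]\le t$ for all $t$. This is because $\rho\le t$ requires a specific string of "no" answers whose probability is at most $t$. Hence $\mathbb E\rho^{-1/2}\le2$.

Let $\pi_j$ be the conditional probability of the revealed value of $Y_j$. There are $2^{k+1}$ possible values, so $\mathbb E\pi_j^{-1/2}\le2^{(k+1)/2}$, again conditionally on the past. Multiplying these bounds along the process gives
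$$\mathbb E\Big[2^{-(r+|I|)}\Big(\prod\rho\prod_j\pi_j\Big)^{-1/2}\Big]\le2^{r(k+1)/2}.$$

A "yes" answer for $J$ has conditional probability greater than $(16T/N)^{|J|}$. So every final transcript $v$ satisfies
$$\prod\rho\prod_j\pi_j\cdot(16T/N)^{|I|}\le P[V_r=v]\le(T/N)^{|I|},$$
where the upper bound holds because $v$ implies $I\subseteq X$. Therefore $\mathbb E\,2^{|I|}\le2^{r(k+3)/2}$. By Markov's inequality, $P[|I|>k^{11}]\le2^{-k^{11}/3}$.

A transcript is determined by its values $Y_j$ and its "yes" sets, listed in order. When $|I|\le k^{11}$, these form a word of length at most $r+2k^{11}$, including separators. The alphabet has size at most $2^{k+2}$, so there are $2^{O(k^{12})}$ such words. ∎

**Lemma (Concentration).** *Fix a value $v$ of $V=V_j$, and define $Y,p,p',g^v$ as in Section A.1. There is a vector $W$ that satisfies the hypotheses of the Rigidity Lemma and has $\mathbb E_0W=p$. There is also $\Delta=\Delta(v,w)\ge0$ with $\mathbb E[\Delta\mid v]=O(T^{-9})$ such that*
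$$|\Phi(p')-\mathbb E_0\Phi(W)|\le\Delta\quad\text{for }\Phi\in\{\beta,\ \mathrm{exc}_L,\ \mathrm{err}_{(\cdot)}(g^v)\}.$$

*Proof.* Let $I$ be the core of $v$. Treating the weights as indeterminates, define
$$W(u,y)=\mathbb E\Big[\mathbf 1\{Y=(u,y)\}\prod_{\omega\in X\setminus I}w_\omega\ \Big|\ V=v\Big].$$
The entries are multilinear, with nonnegative coefficients and degree at most $T$, and $\mathbb E_0W=p$.

Given $X$, the pair $(V,Y)$ is independent of $w$. By Bayes' rule, $|W|$ is the density of the weights outside $I$ given $v$, relative to their prior, and $p'=W/|W|$. In particular, $\|p'-W\|_1=\big||W|-1\big|$.

Let $X,X'$ be independent copies given $v$, and let $K=|(X\cap X')\setminus I|$. Since $v$ is spread,
$$\mathbb E(1+2M)^K=\mathbb E_{X'}\sum_{J\subseteq X'\setminus I}(2M)^{|J|}P[J\subseteq X\mid v]\le\Big(1+\frac{32MT}{N}\Big)^T=1+O(T^{-18}).$$

Let $\Phi$ be any function that is 1-Lipschitz in $\ell_1$. Because the coefficients are nonnegative, changing $w_\omega$ by $\delta$ moves $W$ by exactly $|\delta|\,\partial_\omega|W|$ in $\ell_1$. The Efron–Stein inequality and the bound $\mathbb E_0w_\omega^2\le M$ give
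$$\mathrm{Var}_0\,\Phi(W)\le M\sum_\omega\mathbb E_0\big(\partial_\omega|W|\big)^2\le\mathbb E\big[KM^K\big]\le\mathbb E(2M)^K-1=O(T^{-18}).$$

Let $\Delta$ be the sum of $|\Phi(W)-\mathbb E_0\Phi(W)|$ over the three functions in the statement and the total mass $|\cdot|$. The stated inequalities follow from the Lipschitz property. Finally, by Cauchy–Schwarz,
$$\mathbb E[\Delta\mid v]=\mathbb E_0\big[|W|\Delta\big]\le\sqrt{\mathbb E_0|W|^2\cdot\mathbb E_0\Delta^2}=O(T^{-9}).$$
∎
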